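\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{\normalfont\scshape Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfone}{\boldsymbol{1}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\allowdisplaybreaks

\begin{document}

\title{Sharp Lower Bounds for Records of\\ Stationary Gaussian Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a stationary Gaussian sequence with correlations $\rho_h<1$, $h\geq1$, we determine the infimum of the expected number of records among $n$ observations, for every $n$. It equals $1+\frac12\log_2 n$ when $n$ is a power of two, which is asymptotically $72\%$ of the value under independence. Such a saving requires almost periodic behavior: if $1-\rho_h\geq h^{-o(1)}$, then the expected number of records is at least $(1-o(1))\log n$. No decay of the correlations is needed for this, and the exponent $o(1)$ cannot be replaced by any positive constant. We also study the probability $p_n$ of a record at time $n$. If $\rho_h\to0$, or if the spectral measure is not purely singular, then $\liminf np_n\geq\log2$. The constant $\log 2$ is attained by sequences that violate Berman's condition by an arbitrarily slowly growing factor. Finally, we obtain the sharp lower bound on the expected number of complete records of a vector of independent stationary Gaussian sequences.
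\end{abstract}

\section{Introduction}

Let $\{X_n,n\geq1\}$ be a stationary Gaussian sequence with zero mean, unit variance and correlations $\rho_h=\E(X_1X_{1+h})$. We always assume that $\rho_h<1$ for $h\geq1$, which only excludes periodic sequences and ensures that there are no ties. We then speak of a stationary standard Gaussian (SSG) sequence. Write $M_{i:j}:=\max(X_i,\dots,X_j)$ and $M_j:=M_{1:j}$. A record occurs at time $1$, and at each time $n\geq 2$ with $X_n>M_{n-1}$. Set
\[
p_n:=\Pr(X_n\text{ is a record}),\qquad S_n:=p_1+\dots+p_n,
\]
so that $S_n$ is the expected number of records up to time $n$. For independent random variables (rvs), $p_n=1/n$ and $S_n$ is the harmonic number $H_n\sim\log n$ (R\'enyi, 1962). This paper is about how far Gaussian dependence can lower these two quantities.

Falk, Khorrami and Padoan (2018) express $p_n$ as a Gaussian orthant probability, whose parameters are the correlations $\gamma_{i,j;n}$ of $X_n-X_i$ and $X_n-X_j$. Their Proposition 2.6 treats two cases. If all $\gamma_{i,j;n}\geq1/2$, then $p_n\geq1/n$ and infinitely many records are expected. If $\gamma_{i,j;n}=0$ for all $i\neq j$, then two are expected. Their Theorem 2.11 asserts that $np_n$ converges, to a limit of at least one, for sequences with an extremal index. Under conditions on the covariance function, Haiman and Puri (1993) identify the records of a Gaussian sequence with those of an independent one, up to a shift of the index. Basrak, Planini\'c and Soulier (2018) derive a compound Poisson limit for the record times of weakly dependent, regularly varying sequences. Simulations indicate that persistent long memory increases $S_n$ (Newman et al., 2010; Schumann et al., 2011). Closest in spirit to our question is the work of Samorodnitsky and Shen (2013), who give optimal universal bounds on the density of the location of the supremum of a stationary process. We know of no earlier sharp lower bounds for $p_n$ or $S_n$ in the Gaussian classes considered below.

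Our first result, Theorem \ref{th:all}, covers all SSG sequences. We show that
\[
p_{n+1}\geq\frac1{2n},\qquad S_n\geq1+\ell(n),
\]
where $\ell$ is the piecewise linear function on $[1,\infty)$ with nodes $\ell(2^k)=k/2$, $k\geq0$. These inequalities are elementary. The point is that they are sharp among Gaussian sequences for every $n$. In particular, the smallest possible growth rate of $S_n$ is $(2\log2)^{-1}\log n\approx0.721\log n$.

Second, we find the threshold beyond which a sequence can have asymptotically fewer records than an independent one (Theorem \ref{th:log}). We prove that
\[
1-\rho_h\geq h^{-o(1)}\quad\Longrightarrow\quad S_n\geq(1-o(1))\log n .
\]
This includes every sequence with $\sup_{h\geq1}\rho_h<1$, ergodic or not. On the other hand, for every $\alpha>0$ we construct a sequence with $1-\rho_h\geq h^{-\alpha}$ and $\limsup S_n/\log n<1$.

Third, we show that the individual probabilities behave differently from their sum (Theorem \ref{th:point}). For a sequence that is the sum of two independent stationary Gaussian components, one of them nonzero with correlations tending to zero, we have $\liminf np_n\geq\log2$. Under the condition $\rho_h\log h\to0$ of Berman (1964) the bound improves to $1$. However, for any positive numbers $r_h$ with $r_h\log h\to\infty$, the value $\log2$ is attained by a sequence with $0\leq\rho_h\leq r_h$ and $\rho_h\to0$.

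Section \ref{sec:prelim} collects the Gaussian tools. Sections \ref{sec:all}, \ref{sec:log} and \ref{sec:point} contain the three results above, each with its extremal examples. Section \ref{sec:multi} applies the first of them to complete records of vectors with independent components.

\section{Univariate Case}

\subsection{Notation and preliminary results}\label{sec:prelim}

We index stationary sequences by $\mathbb Z$. The standard normal density and survival function are $\phi$ and $\bar\Phi$, and $G_j$ is the maximum of $j$ independent standard normal rvs. We write $\E(V;A)$ for the expectation of $V$ on the event $A$. Records are unaffected by scaling, so we do not always normalize the variance in examples.

The law of a stationary Gaussian sequence is invariant under time reversal. Hence
\begin{equation}\label{eq:rev}
p_n=\Pr(X_0>M_{n-1}),\qquad n\geq2,
\end{equation}
and $p_n$ is nonincreasing. We also use the decomposition
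\begin{equation}\label{eq:reg}
X_0-X_i=(1-\rho_i)X_0-\tilde X_i,\qquad \tilde X_i:=X_i-\rho_iX_0,
\end{equation}
in which the sequence $\tilde X$ is independent of $X_0$. The following facts are standard.

\begin{itemize}
\item[(F1)] If $\xi$ is a Gaussian vector and $f\geq0$ is log-concave in $(x,y)$, then $y\mapsto\E f(\xi,y)$ is log-concave (Pr\'ekopa, 1973).

\item[(F2)] The maximum $M$ of $n$ jointly Gaussian standard rvs satisfies $0\leq\E M\leq\sqrt{2\log n}$, $\var M\leq1$ and $\E e^{t(M-\E M)}\leq e^{t^2/2}$. If all their correlations are at most $1-\delta$, then $\E M\geq c\sqrt{\delta\log n}$ with an absolute constant $c>0$ (Boucheron et al., 2013, Ch. 2, 3, 5 and 13).

\item[(F3)] Let $u_m=\sqrt{2\log m}$ and define $b_m$ by $m\bar\Phi(b_m)=1$. Then $m\bar\Phi(b_m+x/u_m)\to e^{-x}$. If $\rho_h\log h\to0$ and $I_1,\dots,I_k$ are disjoint bounded intervals of positive length, then the rvs $u_m(\max_{i/m\in I_l}X_i-b_m)$ converge jointly to independent rvs with distribution functions $\exp(-|I_l|e^{-x})$ (Leadbetter et al., 1983, Ch. 4 and 5).
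\end{itemize}

By a \emph{white noise of period $q$} we mean the periodic extension of $q$ independent standard normal rvs. Two of our examples are sums of such noises with nested periods. This is the tree structure of the generalized random energy model of Derrida (1985), with the leaves arranged so that the sequence is stationary. The next lemma controls the effect of the fine levels on the coarse ones.

Let $U$ be a centered stationary Gaussian sequence of period $q\geq2$ such that the vector $(U_0,\dots,U_{q-1})$ is nondegenerate. The function
\[
g(t):=q\Pr\Big(U_0+t>\max_{0<r<q}U_r\Big)
\]
is smooth and increasing, and $g(0)=1$ by cyclic symmetry. Put $\lambda(U):=g'(0)$. By (F1), $g$ is log-concave, so $g(t)\leq e^{\lambda(U)t}$ for all $t\in\R$. For a sequence $U$ of period $q=1$, put $\lambda(U):=0$.

\begin{lemma}\label{lem:per}
Let $U$ be as above, $n>q$, $\sigma>0$, and let $V_0,\dots,V_{n-1}$ be independent standard normal rvs, independent of $U$. Set $j=\lceil n/q\rceil$, $\theta=\sigma\lambda(U)$ and
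\[
A=\{U_0+\sigma V_0>U_i+\sigma V_i,\ 0<i<n\}.
\]
Then, for every measurable $f\geq0$,
\[
\E(f(V_0);A)\leq\frac{e^{\theta^2/2}}{qj}\E\big(f(G_j)e^{\theta G_j}\big).
\]
\end{lemma}

\begin{proof}
On $A$, the rv $V_0$ is the largest entry of $V'=(V_0,V_q,\dots,V_{(j-1)q})$. This settles the case $q=1$. For $q\geq2$, let $r$ be the location of the maximum of $U_1,\dots,U_{q-1}$. Then $V_r$ is standard normal, and $V_r$, $V'$ and $U$ are independent. On $A$ we also have $U_0+\sigma(V_0-V_r)>U_r$. Given $V'$ and $V_r$, this event has probability
\[
q^{-1}g(\sigma(V_0-V_r))\leq q^{-1}e^{\theta(V_0-V_r)}.
\]
Integrating over $V_r$ gives the factor $e^{\theta^2/2}$. Integrating over $V'$, on the event that $V_0$ is its largest entry, gives $j^{-1}\E(f(G_j)e^{\theta G_j})$.
\end{proof}

\subsection{Records of arbitrary stationary Gaussian sequences}\label{sec:all}

We begin with the exact lower bound for the expected number of records in any time interval.

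\begin{theorem}\label{th:all}
\begin{itemize}
\item[(i)] For every SSG sequence and all $1\leq m\leq n$,
\[
S_n-S_m\geq\ell(n/m).
\]
In particular, $p_{m+1}\geq1/(2m)$ and $S_n\geq1+\ell(n)$.
\item[(ii)] For every $m\geq1$ and $\eps>0$ there is a SSG sequence such that $S_n-S_m\leq\ell(n/m)+\eps$ for all $n\geq m$ simultaneously.
\end{itemize}
\end{theorem}

\begin{proof}
By time reversal and the absence of ties,
\[
S_{2m}-S_m\geq\Pr(M_{m+1:2m}>M_m)=1/2 .
\]
Iterating, we obtain (i) for $n=2^km$. The other values of $n$ follow because $S_n$ is concave in $n$, by \eqref{eq:rev}.

For (ii), let $Y^{(k)}$, $k\geq0$, be independent white noises of periods $q_k=2^km$. Put
\[
X=\sum_{k\geq0}\beta_kY^{(k)},\qquad U^{(k)}=\sum_{l\leq k}\beta_lY^{(l)},
\]
where $\beta_0=1$ and $0<\beta_{k+1}\leq\beta_k/2$. The sequence $X$ is stationary, Gaussian and not periodic. Any $q_{k+1}$ consecutive terms of $X-U^{(k)}$ are independent, with a common standard deviation of at most $2\beta_{k+1}$. For $q_k<n\leq q_{k+1}$, Lemma \ref{lem:per} therefore gives
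\[
p_n\leq q_{k+1}^{-1}\,e^{\theta^2/2}\E e^{\theta G_2},\qquad\text{where }0\leq\theta\leq2\beta_{k+1}\lambda(U^{(k)}).
\]
Since $\lambda(U^{(k)})$ depends only on $\beta_0,\dots,\beta_k$, we can choose the weights recursively so that
\begin{equation}\label{eq:dyadic}
p_n\leq(1+2^{-k}\eps)/q_{k+1},\qquad q_k<n\leq q_{k+1}.
\end{equation}
In this range $\ell(n/m)-\ell((n-1)/m)=1/q_{k+1}$. The error terms add up to at most $\sum_{k\geq0}2^{-k-1}\eps=\eps$.
\end{proof}

\begin{rem}
The expected total number of records is thus infinite for every SSG sequence. Accordingly, the hypothesis of the finite case in Proposition 2.6 of Falk et al. (2018) is incompatible with stationarity. One can also see this directly from $\gamma_{1,2;3}=\frac12\{(1-\rho_2)/(1-\rho_1)\}^{1/2}>0$.
\end{rem}

\subsection{Asymptotic results for the expected number of records}\label{sec:log}

The sequences just constructed nearly repeat themselves. The next theorem shows that near repetition at a polynomial rate is necessary for any saving in the leading term of $S_n$, and that every polynomial rate allows one. Set
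\[
\delta_n:=\min_{1\leq h<n}(1-\rho_h).
\]

\begin{theorem}\label{th:log}
\begin{itemize}
\item[(i)] There is an absolute constant $C$ such that, for every SSG sequence, $n\geq2$ and $0<\eps\leq1/2$,
\begin{equation}\label{eq:main}
S_n\geq(1-2\eps)\log n-\frac1\eps\log\Big(\frac4\eps\Big)\log\Big(\frac{C\log n}{\delta_n}\Big).
\end{equation}
Consequently, if $\log(1-\rho_h)/\log h\to0$ as $h\to\infty$, then $\liminf_{n\to\infty}S_n/\log n\geq1$.
\item[(ii)] For every $\alpha>0$ there is a SSG sequence with $1-\rho_h\geq h^{-\alpha}$ for all $h\geq1$ and $\limsup_{n\to\infty}S_n/\log n<1$.
\end{itemize}
\end{theorem}

The idea behind (i) is that the maximum grows only at record times, while log-concavity limits the mean gain from a single record.

\begin{proof}[Proof of (i)]
Let $\mu_i=\E M_i$, so that $\mu_1=0$. By stationarity, for $i\geq2$,
\[
a_i:=\mu_i-\mu_{i-1}=\E(X_0-M_{i-1})_+ .
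\]
These numbers are positive and nonincreasing. For $t\leq\mu_n$ let $l(t)=\min\{l\geq1:\mu_l\geq t\}$. For $\mu_{i-1}<t\leq\mu_i$, that is, when $l(t)=i\geq 2$, put $w(t)=p_i/a_i$. Then
\begin{equation}\label{eq:int}
S_n=1+\int_0^{\mu_n}w(t)\diff t .
\end{equation}

We first show that, for $0<t\leq\mu_n$ and $s>0$,
\begin{equation}\label{eq:key}
(1+\eps)\,s\,w(t)\geq\log l(t)-\log l(t-s)-\log(4/\eps).
\end{equation}
Write $i=l(t)$, $l=l(t-s)$ and $s'=(1+\eps)s$. Note that $\mu_{i-1}-\mu_l<s$. Since $X_0-M_{i-1}$ is a concave function of a Gaussian vector, (F1) shows that
\[
\psi(x):=\E(X_0-M_{i-1}+x)_+
\]
is log-concave. We have $\psi(0)=a_i$ and $\psi'(0)=p_i$, and hence $\psi(s')\leq a_ie^{s'w(t)}$. For a lower bound, we keep in the following sum only the index $j$ at which $M_l$ is attained:
\[
l\,\psi(s')=\E\sum_{j=1}^l(X_j-M_{j+1:j+i-1}+s')_+\geq\mu_l-\mu_{l+i-1}+s'.
\]
As $\mu_{l+i-1}\leq\mu_{i-1}+la_i$, the right-hand side is at least $\eps s-la_i$. Combining the two bounds on $\psi(s')$, we get $s/(la_i)\leq(2/\eps)e^{s'w(t)}$. Moreover $(i-1-l)a_i\leq s$. This is trivial if $l\geq i-1$, and otherwise the left-hand side is at most $\mu_{i-1}-\mu_l$. Therefore
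\[
\frac il\leq2+\frac s{la_i}\leq\frac4\eps\,e^{s'w(t)},
\]
which is \eqref{eq:key}.

Next we integrate \eqref{eq:key}. Put
\[
B=\mu_n+na_n,\qquad A=\log\frac B{na_n},\qquad\kappa=\log(1+\eps).
\]
Substitute $t=B(1-e^{-y})$ in \eqref{eq:int}, so that $0<y\leq A$ and $\mathrm{d}t=(B-t)\diff y$. Use \eqref{eq:key} with $s=\eps(B-t)$, for which $t-s$ corresponds to $y-\kappa$. The function $x(y)=\log l(B(1-e^{-y}))$ is nondecreasing and vanishes for $y\leq0$. Thus
\begin{align*}
\eps(1+\eps)(S_n-1)+A\log(4/\eps)&\geq\int_0^A\{x(y)-x(y-\kappa)\}\diff y\\
&=\int_{A-\kappa}^Ax(y)\diff y\geq\kappa\log l(\mu_n-\eps na_n).
\end{align*}
Since $\mu_l\leq\mu_n-(n-l)a_n$ for $l\leq n$, we have $l(\mu_n-\eps na_n)\geq(1-\eps)n\geq n/2$. Also $1-2\eps\leq\kappa/\{\eps(1+\eps)\}\leq1$. It follows that
\begin{equation}\label{eq:almost}
S_n\geq(1-2\eps)\log n-\eps^{-1}\log(4/\eps)\,A .
\end{equation}

It remains to bound $A$. Let $T=\max_{1\leq i<n}\tilde X_i/(1-\rho_i)$, which is independent of $X_0$. By \eqref{eq:reg},
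\[
p_n=\E\bar\Phi(T),\qquad a_n\geq\delta_n\E(X_0-T)_+ .
\]
There is an absolute constant $c>0$ with $\E(X_0-t)_+\geq c\,\bar\Phi(t)/(1+t_+)$ for all real $t$. Take $t_n=\sqrt{2\log(4n)}$, so that $\bar\Phi(t_n)\leq1/(4n)$. By Theorem \ref{th:all}, $\E(\bar\Phi(T);T\leq t_n)\geq p_n-1/(4n)\geq1/(4n)$. Hence $na_n\geq c\delta_n/\{4(1+t_n)\}$. As $\mu_n\leq\sqrt{2\log n}$ and $\delta_n\leq2$, we conclude that
\[
e^A=1+\frac{\mu_n}{na_n}\leq\frac{C\log n}{\delta_n}.
\]
Together with \eqref{eq:almost}, this proves \eqref{eq:main}. If $\log(1-\rho_h)/\log h\to0$, then $\log\delta_n=o(\log n)$, and we let first $n\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $b\geq2$ be an integer, $\eta=b^{-\alpha/2}$ and $L=\sqrt{2\log b}>1$. Assume that $\eta L^2\leq1/10$, which holds for large $b$. With independent white noises $Y^{(k)}$ of periods $b^k$, put
\[
X=\sum_{k\geq1}\eta^{k-1}Y^{(k)},\qquad U^{(k)}=\sum_{l=1}^k\eta^{l-1}Y^{(l)},\qquad U^{(0)}=0.
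\]
If $b^v$ is the largest power of $b$ dividing $h$, then $1-\rho_h=\eta^{2v}=b^{-\alpha v}\geq h^{-\alpha}$. (For prime $b$, variograms of this kind are familiar from $p$-adic Brownian motion, see Bikulov and Volovich, 1997.)

Let $\theta_k=\eta^k\lambda(U^{(k)})$. We claim that $\theta_k\leq2\eta L$ for all $k$. This is true for $k=0$; suppose that it holds for some $k$. Let $A$ be the event in Lemma \ref{lem:per} with $U=U^{(k)}$, $V=Y^{(k+1)}$, $\sigma=\eta^k$ and $n=b^{k+1}$. Adding $t$ to $U_0^{(k+1)}$ amounts to shifting the mean of $V_0$ by $t\eta^{-k}$. Differentiating the density of $V_0$ with respect to its mean, we find
\[
\lambda(U^{(k+1)})=\eta^{-k}b^{k+1}\E(V_0;A).
\]
By (F2), $\E G_b^2\leq1+L^2\leq2L^2$. Lemma \ref{lem:per}, the Cauchy--Schwarz inequality and (F2) now yield
\[
\theta_{k+1}\leq\eta\,e^{\theta_k^2/2}\E\big((G_b)_+e^{\theta_kG_b}\big)\leq\sqrt2\,\eta L\exp\big(\theta_kL+\tfrac32\theta_k^2\big).
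\]
Here $\theta_k\leq\theta_kL\leq0.2$ and $\sqrt2e^{0.26}<2$, so the claim follows by induction.

Now let $b^k<n\leq b^{k+1}$. Any $n$ consecutive terms of $X-U^{(k)}$ are independent, with standard deviation $\eta^k(1-\eta^2)^{-1/2}$. As $\eta\leq0.1$, Lemma \ref{lem:per} applies with $\theta\leq2.1\eta L$, and then $\theta L+\theta^2\leq3\eta L^2=6\eta\log b$. Hence
\[
p_n\leq\frac{e^{\theta L+\theta^2}}{b^k\lceil n/b^k\rceil}\leq\frac{b^{6\eta}}{b^k\lceil n/b^k\rceil}.
\]
Summing over $n$ gives $S_{b^{k+1}}-S_{b^k}\leq b^{6\eta}(H_b-1)$, and so
\begin{equation}\label{eq:badic}
\limsup_{n\to\infty}\frac{S_n}{\log n}\leq\frac{b^{6\eta}(H_b-1)}{\log b}.
\end{equation}
As $b\to\infty$ with $\alpha$ fixed, the numerator is $\log b-(1-\gamma)+o(1)$, where $\gamma=0.577\ldots$ is Euler's constant. The bound is therefore less than one for large $b$.
\end{proof}

\begin{rem}
Let $c(\alpha)$ be the infimum of $\liminf S_n/\log n$ over all SSG sequences with $1-\rho_h\geq h^{-\alpha}$ for all large $h$. We have shown that $(2\log2)^{-1}\leq c(\alpha)<1$ for every $\alpha>0$. From \eqref{eq:main}, and from \eqref{eq:badic} with $b=2$, we obtain the two limits
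\[
\lim_{\alpha\to0}c(\alpha)=1,\qquad\lim_{\alpha\to\infty}c(\alpha)=\frac1{2\log2}.
\]
We do not know the value of $c(\alpha)$ for a fixed $\alpha$.
\end{rem}

\subsection{Asymptotic results for the probability of a record}\label{sec:point}

We say that a SSG sequence $X$ has a \emph{mixing component} if, in distribution,
\begin{equation}\label{eq:mix}
X=Y+\sigma Z,
\end{equation}
where $\sigma>0$, $Z$ is a SSG sequence with correlations $c_h\to0$, and $Y$ is an arbitrary centered stationary Gaussian sequence independent of $Z$. This holds with $Y=0$ if $\rho_h\to0$. By the Riemann--Lebesgue lemma it also holds whenever the spectral measure has a nonzero absolutely continuous part, and in particular for every nondeterministic sequence.

\begin{theorem}\label{th:point}
\begin{itemize}
\item[(i)] If a SSG sequence has a mixing component, then
\[
\liminf_{n\to\infty}np_n\geq\liminf_{n\to\infty}(S_{2n}-S_n)\geq\log2 .
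\]
\item[(ii)] Let $r_h>0$, $h\geq1$, satisfy $r_h\log h\to\infty$. There is a SSG sequence with $0\leq\rho_h\leq r_h$ for all $h\geq1$, $\rho_h\to0$ and $\liminf_{n\to\infty}np_n=\log2$.
\end{itemize}
\end{theorem}

For (i) we show that the ranks of the largest observations are asymptotically assigned to their locations at random. The principle that independent noise forces a conditionally Poisson structure goes back to Liggett (1978), and Biskup and Louidor (2016) applied it to Gaussian extremes. Here $Y$ is arbitrary and no limiting extremal process is available, so we argue directly.

In the next two lemmas we assume \eqref{eq:mix}. Let $\tau_r=\tau_r(n)$ be the location of the $r$-th largest of $X_1,\dots,X_{2n}$. The first lemma says that $Z$ makes essentially the same contribution to each of the largest observations.

\begin{lemma}\label{lem:profile}
There are constants $\lambda_n\to\infty$ such that, for all fixed $r\geq1$ and $h\in\mathbb Z$,
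\[
X_{\tau_1}-X_{\tau_r}=O_P(1),\qquad Z_{\tau_r+h}/\lambda_n\to c_h\quad\text{in probability}.
\]
Moreover, $|\tau_r-\tau_{r'}|\to\infty$ in probability for fixed $r\neq r'$.
\end{lemma}

\begin{proof}
Put $u=\sqrt{\log n}$. Since $1-\rho_h\geq\sigma^2(1-c_h)$, we have $\delta:=\inf_{h\geq1}(1-\rho_h)>0$. By (F2) there is $\kappa>0$ with $\Pr(X_{\tau_1}\geq\kappa u)\to1$. For large $n$, cover $\{1,\dots,2n\}$ by $r+1$ subintervals of length $\lfloor2n/r\rfloor$, of which $r$ are disjoint. Their maxima have a common mean and variance at most one. The largest of them is $X_{\tau_1}$ and the smallest is at most $X_{\tau_r}$. This proves the first assertion.

Let $I=\{i\in\mathbb Z:\log n<i\leq n\}$ and
\[
D=\{X_i-X_0\leq\sqrt u,\ i\in I\},\qquad D'=\{|X_0|\leq4u\}\cap\{X_i-X_0\leq-1,\ i\in I\}.
\]
We claim that
\begin{equation}\label{eq:PD}
\Pr(D)\leq n^{-1+o(1)}.
\end{equation}
Consider the indices $j\in\{1,\dots,n\}$ for which $(X_{j+i})_{i\in\mathbb Z}$ satisfies $D'$. If two of them have $|X_j-X_{j'}|<1$, then $|j-j'|\leq\log n$. So there are always at most $O(u\log n)$ such indices, and stationarity gives $\Pr(D')=O(u\log n/n)$. Now increase $X_0$ by $t=(1+\sqrt u)/\delta$, keeping $\tilde X$ in \eqref{eq:reg} fixed. For large $n$ this maps $D\cap\{|X_0|\leq3u\}$ into $D'$. For $|x|\leq3u$ we have $\phi(x)/\phi(x+t)\leq e^{3ut+t^2/2}=n^{o(1)}$. Since $\Pr(|X_0|>3u)=o(1/n)$, we obtain \eqref{eq:PD}.

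For $y\in\R^I$ let $F(y)=\Pr(X_i-X_0\leq\sqrt u+y_i,\ i\in I)$. This function is nondecreasing, positive by \eqref{eq:reg}, and log-concave by (F1). Taking a supergradient of $\log F$ at $0$, we find $w_i\geq0$ such that $F(y)\leq\Pr(D)\exp(\sum_iw_iy_i)$ for all $y$. Let $V$ be one of the rvs $X_0$ or $Z_h$, and put
\[
v_i=\cov(V,X_0-X_i),\qquad\nu(V)=\sum_{i\in I}w_iv_i .
\]
Exponential tilting by $tV$ shifts the mean of $X_0-X_i$ by $tv_i$. Thus, for all real $t$,
\[
\E(e^{tV};D)=e^{t^2/2}F(tv)\leq\Pr(D)\,e^{t\nu(V)+t^2/2}.
\]
By Markov's inequality and \eqref{eq:PD}, for every fixed $\eps>0$,
\begin{equation}\label{eq:conc}
\Pr\big(D\cap\{|V-\nu(V)|>\eps u\}\big)\leq2n^{-\eps^2/2}\Pr(D)=o(1/n).
\end{equation}
Define $\lambda_n=\sigma\sum_iw_i$. As $\min I\to\infty$,
\[
\nu(Z_h)=\sigma\sum_{i\in I}w_i(c_h-c_{i-h})=\lambda_n(c_h+o(1)),\qquad\nu(X_0)\leq2\lambda_n/\sigma .
\]

With probability tending to one, $X_{\tau_1}-X_{\tau_r}\leq\sqrt u$. On this event, if $\tau_r=j\leq n$ then $(X_{j+i})_i$ satisfies $D$, and if $\tau_r=j>n$ then $(X_{j-i})_i$ satisfies $D$. The joint law of $(X,Z)$ is invariant under shifts and reflections, and $c_{-h}=c_h$. Summing \eqref{eq:conc} over the $2n$ values of $j$, we therefore get
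\[
X_{\tau_r}=\nu(X_0)+o_P(u),\qquad Z_{\tau_r+h}=\lambda_n(c_h+o_P(1))+o_P(u).
\]
The first relation with $r=1$ forces $\lambda_n\geq\sigma\kappa u/4$ for large $n$. The second then gives $Z_{\tau_r+h}/\lambda_n\to c_h$. Finally, $Z_{\tau_{r'}}/\lambda_n\to1$ while $c_h<1$ for $h\neq0$. Hence $\Pr(\tau_{r'}=\tau_r+h)\to0$ for each fixed $h\neq0$.
\end{proof}

\begin{lemma}\label{lem:exch}
For every $K\geq1$ and every permutation $\pi$ of $\{1,\dots,K\}$, the total variation distance between the laws of $(\tau_1,\dots,\tau_K)$ and $(\tau_{\pi(1)},\dots,\tau_{\pi(K)})$ tends to zero.
\end{lemma}

\begin{proof}
Fix a small $\eps>0$, and an integer $h_0\geq1$ such that $|c_h|\leq\eps$ for $|h|>h_0$. The constants in $O(\cdot)$ below depend only on $K$. Call a $K$-element set $J\subset\{1,\dots,2n\}$ \emph{separated} if its points are more than $h_0$ apart. For such a set, let $J^*$ consist of the points of $\{1,\dots,2n\}$ at distance more than $h_0$ from $J$. It omits at most $K'=(2h_0+1)K$ points, and we assume that $2n>K'$. Define the vector of excesses
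\[
\Delta_J=\sigma^{-1}\Big(X_j-\max_{i\in J^*}X_i\Big)_{j\in J}.
\]

We first describe the distribution of $\Delta_J$ for a fixed separated $J$. The covariance matrix $\Sigma$ of $Z_J=(Z_j)_{j\in J}$ differs from the identity by $O(\eps)$. For $i\in J^*$ write $Z_i=a_i^\top Z_J+\tilde Z_i$, where $|a_i|=O(\eps)$ and $\tilde Z$ is independent of $Z_J$. Condition on $(Y,\tilde Z)$. Then $Z_J\sim N(0,\Sigma)$ and $\Delta_J=\Psi(Z_J)$, where
\[
\Psi(z)=z+Y_J/\sigma-\bfone\max_{i\in J^*}\big(Y_i/\sigma+\tilde Z_i+a_i^\top z\big)
\]
and $\bfone=(1,\dots,1)^\top$. The map $z\mapsto\Psi(z)-z$ is piecewise affine with Lipschitz constant $O(\eps)$. So $\Psi$ is a bi-Lipschitz bijection of $\R^K$, with Jacobian determinant $1+O(\eps)$ almost everywhere. The point $\zeta_J=\Psi^{-1}(0)$ is a function of $(Y,\tilde Z)$, and
\begin{equation}\label{eq:inv}
\Psi^{-1}(y)=\zeta_J+y+O(\eps|y|).
\end{equation}
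Let
\[
A_J=\{\Delta_J\in(0,\infty)^K\}\cap\{|\zeta_J-\lambda_n\bfone|\leq\eps\lambda_n\}.
\]
Suppose that the second of these two events occurs, so that $\Sigma^{-1}\zeta_J=\lambda_n(\bfone+O(\eps))$. For $y\in(0,\infty)^K$ and $z=\Psi^{-1}(y)$, we obtain from \eqref{eq:inv} and $|y|\leq\sum_jy_j$ that
\[
\tfrac12z^\top\Sigma^{-1}z-\tfrac12\zeta_J^\top\Sigma^{-1}\zeta_J=(1+O(\eps))Q(y),\qquad Q(y):=\lambda_n\sum_jy_j+\tfrac12|y|^2 .
\]
Hence there is a nonrandom $\beta=1+O(\eps)$, $\beta\geq1$, such that on $(0,\infty)^K$ the conditional density of $\Delta_J$, divided by a factor not depending on $y$, lies between $\beta^{-1}e^{-\beta Q(y)}$ and $\beta e^{-Q(y)/\beta}$. Since $Q(\beta^2y)\geq\beta^2Q(y)$, for every cone $\Gamma\subset(0,\infty)^K$ we have
\[
\int_\Gamma e^{-Q(y)/\beta}\diff y\leq\beta^{2K}\int_\Gamma e^{-\beta Q(y)}\diff y .
\]
The $K!$ orderings of the coordinates define cones, and $Q$ is symmetric. The conditional probabilities of these cones thus differ by a factor of at most $\beta^{2K+2}$. So, for every enumeration $j_1,\dots,j_K$ of $J$,
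\begin{equation}\label{eq:order}
\Pr\big(A_J\cap\{X_{j_1}>\dots>X_{j_K}\}\big)\leq\beta^{2K+2}\Pr(A_J)/K!\,.
\end{equation}

Next we show that the events $A_J$ almost form a partition. Let $B$ be the event that $\tau_1,\dots,\tau_{K'}$ are pairwise more than $h_0$ apart. By Lemma \ref{lem:profile}, $\Pr(B)\to1$. If $A_J$ occurs, then each $X_j$, $j\in J$, exceeds all $X_i$, $i\in J^*$. Hence $J\subset\{\tau_1,\dots,\tau_{K'}\}$, and at most $2^{K'}$ of the events $A_J$ occur together. On $A_J\cap B$ we even have $J=\{\tau_1,\dots,\tau_K\}$, because the other points among $\tau_1,\dots,\tau_{K'}$ belong to $J^*$. Therefore
\begin{equation}\label{eq:sum}
\sum_{J\text{ separated}}\Pr(A_J)\leq1+2^{K'}(1-\Pr(B))=1+o(1).
\end{equation}
Conversely, on $B$ the random set $\hat J=\{\tau_1,\dots,\tau_K\}$ is separated and $\tau_{K+1}\in\hat J^*$. By Lemma \ref{lem:profile}, $\Delta_{\hat J}$ then has positive entries of size $O_P(1)$, and \eqref{eq:inv} gives
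\[
\zeta_{\hat J}=Z_{\hat J}+O_P(1)=\lambda_n(\bfone+o_P(1)).
\]
So $A_{\hat J}$ occurs with probability tending to one.

Consider the law of $(\tau_1,\dots,\tau_K)$ restricted to this last event. It has mass $1-o(1)$. By \eqref{eq:order} and \eqref{eq:sum}, it is dominated by a permutation-invariant measure of mass at most $1+O(\eps)+o(1)$. The unrestricted law is thus within $O(\eps)+o(1)$ of that measure in total variation. Since $\eps$ is arbitrary, the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:point}(i)]
The first inequality holds because $p_n$ is nonincreasing. For the second, fix an even $K$. If $\tau_r=\min(\tau_1,\dots,\tau_r)$, then $\tau_r$ is a record time. Hence
\[
S_{2n}-S_n\geq\E\#\{r\leq K:\ n<\tau_r=\min(\tau_1,\dots,\tau_r)\}.
\]
By Lemma \ref{lem:exch}, the expectation changes by $o(1)$ if the list $\tau_1,\dots,\tau_K$ is put in a uniformly random order. After this, its $i$-th smallest element precedes all smaller ones with probability $1/i$. Let $K_1$ be the number of $r\leq K$ with $\tau_r\leq n$. By time reversal, $\E K_1=K/2$. With $H_0=0$, the concavity of the harmonic numbers gives
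\[
S_{2n}-S_n\geq H_K-\E H_{K_1}-o(1)\geq H_K-H_{K/2}-o(1).
\]
Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

We turn to (ii). Mittal and Ylvisaker (1975) showed that correlations of order $1/\log n$ act on the maximum as a Gaussian shift. We let this shift oscillate, so that the large observations are confined to short, equally spaced seasons.

\begin{lemma}\label{lem:mod}
Let $Z$ be a SSG sequence whose correlations vanish beyond lag $d$. Let $W$ be a centered stationary Gaussian process on $\R$ with continuous paths, independent of $Z$. Let $p_n^{(m)}$ be the record probabilities of the sequence
\[
X_i^{(m)}=Z_i+W(i/m)/u_m,\qquad u_m=\sqrt{2\log m}.
\]
Then, for $1\leq t\leq2$ and $n=\lfloor tm\rfloor$,
\[
\limsup_{m\to\infty}np_n^{(m)}\leq\Lambda(W,t):=t\,\E\left(\frac{e^{W(0)}}{\int_0^te^{W(s)}\diff s}\right).
\]
\end{lemma}

\begin{proof}
The rv $T_m=\max_{d<i<n}\{Z_i+(W(i/m)-W(0))/u_m\}$ is independent of $Z_0$. By \eqref{eq:rev}, $p_n^{(m)}\leq\Pr(Z_0>T_m)=\E\bar\Phi(T_m)$. Condition on $W$, approximate it uniformly from above and below by step functions, and apply (F3) to $Z$. This gives
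\[
\Pr\big(u_m(T_m-b_m)\leq x\mid W\big)\to\exp\Big(-e^{-x}\int_0^te^{W(s)-W(0)}\diff s\Big).
\]
So $m\bar\Phi(T_m)$ converges in distribution to $e^{W(0)}/\int_0^te^{W(s)}\diff s$ times an independent standard exponential rv.

It remains to check uniform integrability. Let $W^*=\sup_{[0,2]}|W|$, and let $G$ be the maximum of the independent rvs $Z_i$ with $i\in(d,n)$ a multiple of $d+1$. Then $T_m\geq G-2W^*/u_m$. From $\phi(x)/\bar\Phi(x)\leq1+x_+$ we get
\[
m\bar\Phi(T_m)\leq m\bar\Phi(G)\cdot\exp\{2W^*(1+G_+)/u_m\}.
\]
The rv $\bar\Phi(G)$ is the minimum of a number of independent uniform rvs that is of order $m$. Hence the first factor has a bounded fourth moment. By (F2), for large $m$ the fourth moment of the second factor, given $W$, is at most $2\exp\{24W^*+32(W^*/u_m)^2\}$. Its expectation stays bounded because $W^*$ has Gaussian tails. Thus $m\bar\Phi(T_m)$ is bounded in $L^2$.
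\end{proof}

\begin{lemma}\label{lem:season}
For every $\eps>0$ there are $t\in[1,2]$ and a process $W$ as in Lemma \ref{lem:mod}, with nonnegative and compactly supported covariance function, such that $\Lambda(W,t)<\log2+\eps$.
\end{lemma}

\begin{proof}
Let $\xi_0,\xi_1,\xi_2$ be independent continuous centered Gaussian processes with covariance function $(1-|s|)_+$, that is, unit increments of Brownian motions. For $a>0$ consider first
\[
W_\infty(s)=a\{\xi_0(0)+\xi_1(0)\cos2\pi s+\xi_2(0)\sin2\pi s\}=a\xi_0(0)+aR\cos2\pi(s+\omega),
\]
where $R>0$, and $\omega$ is uniform on $[-\frac12,\frac12]$ and independent of $R$. Let $f(x)$ be the multiple of $e^{aR\cos2\pi x}$ with integral one over a period, and let $F(x)=\int_{-1/2}^xf$. Take $t=1+2\beta$ with $0<\beta<1/2$. Then
\begin{align*}
\frac{\Lambda(W_\infty,t)}t&=\E\int_{-1/2}^{1/2}\frac{f(x)\diff x}{1+F(x+2\beta)-F(x)}\\
&\leq2\E F(-\beta)+\E\int_{-\beta}^\beta\frac{f(x)\diff x}{1+F(\beta)-F(x)}\leq2\E F(-\beta)+\log2 .
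\end{align*}
For fixed $\beta$, $\E F(-\beta)\to0$ as $a\to\infty$. Choosing $\beta$ small and then $a$ large, we obtain $\Lambda(W_\infty,t)<\log2+\eps$.

For $K\geq1$ the process
\[
W_K(s)=a\{\xi_0(s/K)+\xi_1(s/K)\cos2\pi s+\xi_2(s/K)\sin2\pi s\}
\]
is stationary with covariance function $a^2(1+\cos2\pi s)(1-|s|/K)_+$. On $[0,2]$ it converges uniformly to $W_\infty$ as $K\to\infty$. It is bounded there by $a\sum_i\sup_{[0,2]}|\xi_i|$, which has all exponential moments. By dominated convergence, $\Lambda(W_K,t)\to\Lambda(W_\infty,t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:point}(ii)]
Replacing $r_h$ by $\min\{r_h,1/2,(\log(h+1))^{-1/2}\}$, we may assume that $r_h\leq1/2$ and $r_h\to0$. Let $\mathcal K$ be the set of correlation functions with $0\leq\rho_h\leq r_h$ for all $h\geq1$. Under pointwise convergence it is a nonempty compact metrizable space. Each $p_n$ is continuous on $\mathcal K$, because ties have probability zero. So the sets
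\[
O_k=\{\rho\in\mathcal K:\ np_n<\log2+1/k\text{ for some }n\geq k\}
\]
are open. We show that they are dense.

Every $\rho\in\mathcal K$ is the limit, as $d\to\infty$, of the correlation functions $\rho_h(1-|h|/d)_+$. It is thus enough to approximate a function $\rho\in\mathcal K$ that vanishes beyond some lag $d$ and satisfies $\rho_h<r_h$ for all $h\geq1$. Let $Z$ have these correlations. Take $W$ and $t$ from Lemma \ref{lem:season} with $\eps=1/k$, and let the covariance function $\chi$ of $W$ be supported in $[-K,K]$. The sequence $X^{(m)}$ of Lemma \ref{lem:mod} has correlations
\[
\rho_h^{(m)}=\frac{\rho_h+\chi(h/m)/(2\log m)}{1+\chi(0)/(2\log m)}.
\]
They are nonnegative, converge to $\rho_h$, and vanish for $h>\max(d,Km)$. For $d<h\leq Km$ they are at most $\chi(0)/(2\log m)$, whereas the assumptions on $r_h$ give $(\log m)\min_{h\leq Km}r_h\to\infty$. Hence $\rho^{(m)}\in\mathcal K$ for large $m$. By Lemma \ref{lem:mod}, $\rho^{(m)}\in O_k$ for large $m$.

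By Baire's theorem, $\bigcap_kO_k$ is not empty. Each of its elements satisfies $\liminf np_n\leq\log2$, and equality holds by part (i).
\end{proof}

\begin{rem}
The condition $r_h\log h\to\infty$ cannot be replaced by a rate with $r_h\log h\to0$. Indeed, under Berman's condition, (F3) gives for every $t>1$
\[
(t-1)np_n\geq S_{\lfloor tn\rfloor}-S_n\geq\Pr(M_{n+1:\lfloor tn\rfloor}>M_n)\to(t-1)/t,
\]
so that $\liminf np_n\geq1$. By \eqref{eq:dyadic}, the sequences of Theorem \ref{th:all}(ii) have $\liminf np_n=1/2$. The minimum of $\liminf np_n$ is therefore
\[
\begin{cases}
1/2,&\text{over all SSG sequences},\\
\log2,&\text{over those with }\rho_h\to0,\\
1,&\text{over those with }\rho_h\log h\to0.
\end{cases}
\]
We do not know whether the bound $\log2$ holds under the sole assumption $\sup_{h\geq1}\rho_h<1$.
\end{rem}

\begin{rem}
By Theorem \ref{th:log}(i), the sequences in Theorem \ref{th:point}(ii) satisfy $\limsup np_n\geq1$, so $np_n$ has no limit. A convergence statement like Theorem 2.11 of Falk et al. (2018) thus cannot be extended to all Gaussian sequences with correlations tending to zero, even if these are nonnegative.
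\end{rem}

\section{Complete records of multivariate Gaussian sequences}\label{sec:multi}

A vector $\boldsymbol X_n=(X_n^{(1)},\dots,X_n^{(d)})$ is a complete record if each of its components sets a record at time $n$. When all the rvs involved are independent, this has probability $n^{-d}$, and for $d\geq2$ the expected total number of complete records is $\sum_nn^{-d}$. We keep the components independent and allow arbitrary stationary Gaussian dependence in time.

\begin{prop}
Let $d\geq2$ and let $X^{(1)},\dots,X^{(d)}$ be independent SSG sequences, possibly with different correlation functions. The total number $N$ of complete records satisfies
\[
\E(N)\geq1+\frac1{2^d-2},
\]
and the right-hand side is the infimum over all such sequences.
\end{prop}

\begin{proof}
Let $p_{n,i}$ be the record probabilities of the $i$-th component, so that $\E(N)=\sum_n\prod_ip_{n,i}$. Put $p_n^*=2^{-\lceil\log_2n\rceil}$. Then $p_1^*+\dots+p_n^*=1+\ell(n)$. By Theorem \ref{th:all}(i) and summation by parts, $\sum_nw_np_{n,i}\geq\sum_nw_np_n^*$ for every nonnegative nonincreasing sequence $w_n$. All the factors are nonincreasing in $n$, so we may replace them by $p_n^*$ one at a time. This gives
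\[
\E(N)\geq\sum_{n\geq1}(p_n^*)^d=1+\sum_{k\geq1}2^{k-1-kd}=1+\frac1{2^d-2}.
\]
For sharpness, take independent copies of the sequence in Theorem \ref{th:all}(ii) with $m=1$. By \eqref{eq:dyadic} they satisfy $p_{n,i}\leq(1+\eps)p_n^*$ for all $n$, and $\eps>0$ is arbitrary.
\end{proof}

For $d=2$, dependence in time can thus lower the expected number of complete records from $\pi^2/6$ to values arbitrarily close to $3/2$, but not below.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Basrak, B., H. Planini\'c, and P. Soulier (2018). An invariance principle for sums and record times of regularly varying stationary sequences. \emph{Probab. Theory Related Fields} 172, 869--914.
\item Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 502--516.
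\item Bikulov, A. Kh. and I. V. Volovich (1997). $p$-adic Brownian motion. \emph{Izv. Math.} 61, 537--552.
\item Biskup, M. and O. Louidor (2016). Extreme local extrema of two-dimensional discrete Gaussian free field. \emph{Comm. Math. Phys.} 345, 271--304.
\item Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. \emph{J. Physique Lett.} 46, 401--407.
\item Falk, M., A. Khorrami, and S. A. Padoan (2018). Records for some stationary dependent sequences. arXiv:1807.00337. Statement numbers refer to this preprint. See also: Records for time-dependent stationary Gaussian sequences, \emph{J. Appl. Probab.} 57 (2020).
\item Haiman, G. and M. L. Puri (1993). A strong invariance principle concerning the $J$-upper order statistics for stationary Gaussian sequences. \emph{Ann. Probab.} 21, 86--135.
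\item Leadbetter, M. R., G. Lindgren, and H. Rootz\'en (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.
\item Liggett, T. M. (1978). Random invariant measures for Markov chains, and independent particle systems. \emph{Z. Wahrsch. Verw. Gebiete} 45, 297--313.
\item Mittal, Y. and D. Ylvisaker (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1--18.
\item Newman, W. I., B. D. Malamud, and D. L. Turcotte (2010). Statistical properties of record-breaking temperatures. \emph{Phys. Rev. E} 82, 066111.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item R\'enyi, A. (1962). Th\'eorie des \'el\'ements saillants d'une suite d'observations. \emph{Ann. Fac. Sci. Univ. Clermont-Ferrand} 8, 7--13.
\item Samorodnitsky, G. and Y. Shen (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? \emph{Ann. Probab.} 41, 3494--3517.
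\item Schumann, A. Y., N. R. Moloney, and J. Davidsen (2011). Extreme value and record statistics in heavy-tailed processes with long-range memory. arXiv:1109.0294.
\end{list}

\end{document}
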